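# Nearly Tight Bounds for Combinatorial Multi-Armed Bandits with Unlabeled Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial multi-armed bandit, an agent repeatedly chooses $K$ out of $m$ arms and earns a known function of their means. This function is usually index invariant: it ignores which arm has which mean. We ask whether the feedback may ignore this too, and study an agent that sees only the multiset of outcomes. For independent arms and every continuous index-invariant reward, we determine the minimax regret on the worst action set, at every horizon $T$, up to a factor polynomial in $K$ and $\ln(mT)$. Removing the labels changes how much smoothness is needed. Rewards with $s\le K$ derivatives have worst-case regret of order $m^{s/(2K)}T^{1-s/(2K)}$. With $K$ continuous derivatives the order is $\sqrt{mT}$, and the coefficient is an explicit higher-order extension of the Gini-weighted smoothness, which can be exponentially larger than the original.

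**Keywords:** Combinatorial Multi-Armed Bandits, Unlabeled Feedback, Gini-Weighted Smoothness

## 1 Introduction

In the Combinatorial Multi-Armed Bandit (CMAB) problem, each action is a set of arms, and its reward is a known function of their means. Under semi-bandit feedback, the agent sees each chosen arm's index together with its outcome. Merlis and Mannor (2020) studied *index-invariant* rewards, which depend on the chosen means only as a multiset. They proved lower bounds in terms of the Gini-weighted smoothness, a variance-weighted norm of the gradient.

Their model treats the reward and the feedback differently, since only the reward discards the indices. Moreover, their hard instances make little use of the indices: the outcomes of the arms that distinguish an action are determined by the number of ones among them. This suggests a question. *Does an index-invariant reward need indexed feedback?* The question also arises whenever a panel answers by secret ballot, or reports are shuffled before the agent receives them.

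In this work, we answer it. With arbitrarily dependent arms, only functions of the sum of the means can be optimized without labels (**Proposition 1**). With independent arms, we prove a lower bound (**Theorem 2**) and an upper bound (**Theorem 4**) that hold for every continuous reward $r$. Up to a factor polynomial in $K$ and $\ln(mT)$, the minimax regret on the worst action set is

$$\sup_{x,y\in[0,1]^K}|r(x)-r(y)|\,\min\Big\{T,\frac{m}{h^2(x,y)}\Big\},$$

where $h(x,y)$ is the Hellinger distance between the sums of independent Bernoulli variables with means $x$ and with means $y$. We then evaluate this expression. The threshold for $\sqrt T$ regret moves from one derivative to $K$ derivatives (**Theorem 9**). Above the threshold, the regret is governed by a new smoothness measure, whose first-order part is exactly the Gini-weighted smoothness (**Theorem 10**).

## 2 Related Work

General rewards under semi-bandit feedback were studied by Chen et al. (2013) and Wang and Chen (2017). For monotone rewards, Merlis and Mannor (2019) obtained upper bounds in terms of the Gini-weighted smoothness $\gamma_g$, and Liu et al. (2022) improved their logarithmic factors. The corresponding lower bounds are due to Merlis and Mannor (2020). All of these works use labeled feedback. Table 1 compares the two models.

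For Bernoulli arms, unlabeled feedback amounts to observing the sum of the outcomes. Rejwan and Mansour (2020) study this feedback for the linear reward. Combinatorial partial monitoring (Lin et al., 2014; Du et al., 2021) allows nonlinear rewards, but assumes that all the means can be recovered linearly from the expected feedback. For sums, this assumption fails already on disjoint actions, and we do not make it. We know of no earlier bounds for general rewards without it.

The sum of independent Bernoulli variables has a Poisson binomial distribution. Daskalakis et al. (2012) showed how to learn one such distribution in total variation. Diakonikolas et al. (2016) analyzed the logarithm of its Fourier transform, and used Chebyshev nodes to show that its parameters are hard to estimate. We borrow both ideas. Our upper bound, however, must learn up to $\binom mK$ such distributions in Hellinger distance, with a number of samples nearly linear in $m$.

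Hellinger moduli of continuity come from Donoho and Liu (1991). We also use the uniform-sampling argument for leverage scores of Cohen et al. (2015), and phased elimination (e.g., Auer and Ortner, 2010). Finally, it is classical that a symmetric function loses a factor $K$ of its smoothness when written in elementary symmetric polynomials (Barbançon, 1972; Ball, 1984). Lemma 7 is a form of this fact, which we prove for completeness.

**Table 1:** Regret with and without labels. The first two rows omit factors polynomial in $K$ and $\ln(mT)$. The last two take $K$ fixed and $T\ge m$, and omit logarithms.

| Reward | Labeled: previous upper bound | Unlabeled: our upper and lower bounds |
|---|---|---|
| Continuous | – | $\Phi_r(T,m)$, see (1) |
| $C^K$, large $T$ | $\gamma_g\sqrt{mT}$ if monotone | $\gamma_u\sqrt{mT}$, see (2) |
| Worst monotone reward of smoothness $s\in[1,K]$ | $\sqrt{mT}$ | $m^{s/(2K)}T^{1-s/(2K)}$ |
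| $\max_i x_i$ | $\sqrt{mT}$ | $m^{1/(2K)}T^{1-1/(2K)}$ |

## 3 Preliminaries and Notations

Let $K\ge2$ and $m\ge 2K$. The action set $\mathcal S$ is a nonempty family of $K$-subsets of $[m]$, and $\mathbf 1_S\in\mathbb R^m$ is the indicator vector of $S$. The arms produce outcomes in $[0,1]$, i.i.d. across rounds, with unknown means $\mu$. Except in Proposition 1, different arms are independent.

The reward of $S$ is $r(\mu_S)$, where $r:[0,1]^K\to\mathbb R$ is continuous and *index invariant*, that is, symmetric in its arguments. After playing $S_t$, the agent observes only the multiset of its $K$ outcomes. The regret is $R(T)=\sum_{t\le T}(\max_{S\in\mathcal S}r(\mu_S)-r(\mu_{S_t}))$, and we study

$$R^*(T)=\max_{\mathcal S}\ \inf_{\text{strategies}}\ \sup_{\text{arm distributions}}\mathbb E[R(T)].$$

Strategies know $r$, $\mathcal S$ and $T$, and are not limited computationally. Constants $c,C>0$ are universal unless they carry subscripts.

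For $x\in[0,1]^K$, let $P_x$ be the law of a sum $N$ of independent Bernoulli variables with means $x_1,\dots,x_K$. Its generating function is

$$G_x(z)=\prod_i(1-x_i+x_iz)=\sum_{j=0}^K e_j(x)(z-1)^j,$$

where $e_j$ is the $j$-th elementary symmetric polynomial. Thus $P_x$ determines $x$ up to order. We use the standard fact that the sequence $P_x(k)$ is log-concave and has no internal zeros.

The agent can round each observed value $v$ to an independent Bernoulli$(v)$ variable and add the results. Hence every play of $S$ provides a sample from $P_{\mu_S}$. For Bernoulli arms, it provides nothing more.

### 3.1 Smoothness Measures

Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $h(x,y)=h(P_x,P_y)$. We use three measures.

**1. Hellinger modulus.** Let $\omega(\epsilon)=\max\{|r(x)-r(y)|:h(x,y)\le\epsilon\}$ and

$$\Phi_r(T,n)=\sup_{x,y}|r(x)-r(y)|\min\Big\{T,\frac n{h^2(x,y)}\Big\}=\sup_{\epsilon>0}\omega(\epsilon)\min\Big\{T,\frac n{\epsilon^2}\Big\}.\tag{1}$$

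Note that $\Phi_r(T,\lambda n)\le\lambda\Phi_r(T,n)$ for $\lambda\ge1$.

**2. Hölder smoothness.** For $s>0$ and $p=\lceil s\rceil-1$, let $\|r\|_s$ be the largest of the supremum norms of the partial derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$.

**3. Unlabeled Gini-weighted smoothness.** Call $x\in(0,1)^K$ *regular* if its coordinates are distinct. For differentiable $r$ and regular $x$, define

$$\nabla_Jr(x)=\sum_{i\in J}\frac{\nabla_ir(x)}{\prod_{j\in J\setminus\{i\}}(x_j-x_i)},\qquad \gamma_u^2(x)=\sum_{\emptyset\ne J\subseteq[K]}\nabla_Jr(x)^2\prod_{i\in J}x_i(1-x_i).\tag{2}$$

Let $\gamma_u$ be the supremum of $\gamma_u(x)$ over regular $x$. The terms with $|J|=1$ add up to $\sum_ix_i(1-x_i)\nabla_ir(x)^2$, whose supremum is the parameter $\gamma_g^2$ of Merlis and Mannor. The remaining terms measure the cost of losing the labels.

## 4 Problem-Independent Lower Bounds

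We first explain why we assume independence.

**Proposition 1.** *Suppose that $\sum_ix_i=\sum_iy_i$. If the arms may be dependent, then on two disjoint actions every strategy has expected regret at least $T|r(x)-r(y)|/2$ on some instance.*

**Proof.** We use systematic sampling. Lay half-open intervals of lengths $x_1,\dots,x_K$ end to end, and let $U$ be uniform on $[0,1)$. Let arm $i$ equal one if the $i$-th interval meets $U+\mathbb Z$, and zero otherwise. The means are $x$, and the number of ones depends only on $U$ and $\sum_ix_i$.

Give one action means $x$ and the other means $y$ in this way. Exchanging the two does not change the law of the feedback, so the two expected regrets add up to $T|r(x)-r(y)|$. ∎

For independent arms, we use the disjoint action sets of Kveton et al. (2015). These are the $\emptyset$-disjoint problems of Merlis and Mannor (2020).

**Theorem 2.** *For every continuous index-invariant $r$ and every $T\ge1$,*

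$$R^*(T)\ge\frac1{24}\,\Phi_r\Big(T,\frac m{216K}\Big).$$

**Proof.** Fix $x,y$ with $\Delta=r(x)-r(y)>0$, and let $h=h(x,y)$. Take $A=\lfloor m/K\rfloor\ge2$ disjoint actions of Bernoulli arms, and set

$$t=\min\big\{T,\max\{1,\lfloor A/(54h^2)\rfloor\}\big\},\qquad n=\lfloor 3t/(2A)\rfloor.$$

Then $t\ge\min\{T,m/(216Kh^2)\}$ and $n\le3t/4$. Also $nh^2\le1/36$, since $n=0$ when $t=1$.

Suppose first that all actions have means $y$. Some action is played at most $t/A$ times in expectation during the first $t$ rounds. By Markov's inequality, the event $E$ that it is played at most $n$ times in these rounds has probability at least $1/3$.

Now change the means of that action to $x$. The event $E$ depends on this action's observations only through the first $n$ of them. Its probability therefore changes by at most $h(P_x^{\otimes n},P_y^{\otimes n})\le\sqrt n\,h\le1/6$. The expected regret in the new instance is at least $\frac16(t-n)\Delta\ge t\Delta/24$. ∎

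## 5 Problem-Independent Upper Bounds

In this section, we show that no action set is much harder than the disjoint one. The main tool is a procedure that learns the laws of all the actions at once.

**Proposition 3.** *Let $\mathcal A$ be a nonempty family of $K$-subsets of $[m]$, and let $\epsilon,\delta\in(0,1/2]$. There is a procedure that makes at most*

$$C\,\frac{mK^8}{\epsilon^2}\ln^4\frac m{\epsilon\delta}$$

*plays, all in $\mathcal A$, and returns points $\hat x_S\in[0,1]^K$. With probability at least $1-\delta$, these satisfy $h(\hat x_S,\mu_S)\le\epsilon$ for all $S\in\mathcal A$.*

**Theorem 4.** *For every continuous index-invariant $r$ and every $T\ge1$,*

$$R^*(T)\le C\ln(2T)\,\Phi_r\big(T,\,mK^8\ln^4(mT)\big).$$

The bounds of Theorems 2 and 4 differ by a factor $O(K^9\ln^5(mT))$, whatever the reward. Neither requires monotonicity or differentiability.

Before the proofs, we describe the difficulty. The logarithm of $G_{\mu_S}(z)$ is linear in $\mathbf 1_S$, so it can be extrapolated from played actions to unplayed ones. The noise in estimating it, however, depends on the unknown means and can be exponentially large in $K$. Furthermore, the Hellinger distance is sensitive to rare counts, so we use points $z$ away from the unit circle. We show that the points with small noise always suffice to determine the law, and that randomly chosen actions provide the extrapolation at those points.

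**Proof of Proposition 3.**

**Step 1: Reducing to linear estimation on a grid.** For $z=\rho e^{\mathrm i\theta}$ with $\rho>0$ and $|\theta|<\pi$, define

$$L_x(z)=\sum_i\operatorname{Log}(1-x_i+x_iz),\qquad v_x(z)=\frac{G_x(\rho^2)}{|G_x(z)|^2}=\frac{\mathbb E|z^N|^2}{|\mathbb Ez^N|^2}\ge1,$$

where $\operatorname{Log}$ is the principal branch. Set $\tau=\epsilon^2/(36(K+1))$ and $\eta=\sqrt\tau/(200K)$. We use the grid

$$Z=\Big\{\exp\Big(\frac a{2K}+\frac{2\pi\mathrm i\,b}{10K(2K+1)}\Big):\ a,b\in\mathbb Z,\ |a|\le K\ln\tfrac1\tau+1,\ |b|\le10K^2\Big\}.$$

Let $w_x(z)=\max\{v_y(z):h(x,y)\le2\eta\}$. We call $z$ *visible for $x$* if $w_x(z)\le(20\eta)^{-2}$.

The next two lemmas are proved in Appendix A. The first turns a rough estimate $y$ of $x$ into a nearly unbiased estimate of $L_x(z)$.

**Lemma 5.** *Let $h(x,y)\le2\eta$, let $v_x(z),v_y(z)\le\bar v\le(20\eta)^{-2}$, and let $n_1\ge400/\eta^2$. Take $n_2$ independent batches of $n_1$ independent samples $N\sim P_x$, and let $W_l$ be the average of $z^N/G_y(z)-1$ over batch $l$. Then*

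$$Y=L_y(z)+\sum_{l=1}^{n_2}\frac{(-1)^{l-1}}{l}W_1\cdots W_l$$

*satisfies $|\mathbb EY-L_x(z)|\le4^{-n_2}$ and $\mathbb E|Y-\mathbb EY|^2\le8\bar v/n_1$.*

**Lemma 6.** *Let $x,y\in[0,1]^K$. If $|L_y(z)-L_x(z)|\le\eta\sqrt{w_x(z)}$ at every $z\in Z$ that is visible for $x$, then $h(x,y)\le\epsilon/2$.*

**Step 2: The procedure.** Set $B=4m|Z|$, $H=\lceil\log_2(2|\mathcal A|/\delta)\rceil$, and

$$n_0=\Big\lceil\frac{K+1}{\eta^2}\ln\frac{8(K+1)HB}\delta\Big\rceil,\quad n_1=\Big\lceil\frac{400}{\eta^2}\Big\rceil,\quad n_2=\lceil\log_{16}(Bn_1)\rceil,\quad n_3=\Big\lceil8\ln\frac{4H|\mathcal A||Z|}\delta\Big\rceil.$$

Start with $\mathcal U=\mathcal A$. While $\mathcal U\ne\emptyset$, run the following stage, at most $H$ times.

1. Draw $A_1,\dots,A_B$ independently and uniformly from $\mathcal U$.

2. Play each $A_b$ for $n_0$ rounds to obtain an empirical law $\hat P_b$. Let $\mathcal C_b=\{y:h(P_y,\hat P_b)\le\eta\}$. If this set is nonempty, choose $y_b\in\mathcal C_b$ and put $\bar v_b(z)=\max_{y\in\mathcal C_b}v_y(z)$. Call $b$ *usable at $z$* if $\mathcal C_b\neq\emptyset$ and $\bar v_b(z)\le(20\eta)^{-2}$.

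3. For each $S\in\mathcal U$ and $z\in Z$, find real coefficients $c_b$ attaining
$$V_S(z)=\min\Big\{\sum_bc_b^2\,\bar v_b(z):\ \sum_bc_b\mathbf 1_{A_b}=\mathbf 1_S\Big\},$$
where both sums run over the indices usable at $z$. If there is no such representation, put $V_S(z)=\infty$ and ignore the pair $(S,z)$ below.

4. Play each $A_b$ for $n_1n_2$ new rounds. Wherever $b$ is usable, form the estimate $Y_b(z)$ of Lemma 5 with $y=y_b$. Compute $\sum_bc_bY_b(z)$ for each pair $(S,z)$. Do this $n_3$ times independently, and obtain $\hat L_S(z)$ by taking medians of the real and imaginary parts.

5. For each $S\in\mathcal U$, let
$$\mathcal E_S=\Big\{y\in[0,1]^K:\ |L_y(z)-\hat L_S(z)|\le\tfrac\eta2\sqrt{V_S(z)}\ \text{ for all }z\in Z\Big\}.$$
If $\mathcal E_S$ is nonempty and has $h$-diameter at most $\epsilon$, choose $\hat x_S\in\mathcal E_S$ and remove $S$ from $\mathcal U$.

Actions that remain at the end receive arbitrary estimates.

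The number of plays is at most $HB(n_0+n_1n_2n_3)$. Let $\ell=\ln(m/(\epsilon\delta))$. Since $|\mathcal A|\le m^K$, we have $H,n_3=O(K\ell)$. Also $B=O(mK^3\ell)$, $n_0=O(K^4\ell/\epsilon^2)$, $n_1=O(K^3/\epsilon^2)$ and $n_2=O(\ell)$. This gives the stated count.

**Step 3: The confidence sets are valid.** Call a stage *good* if $\mu_{A_b}\in\mathcal C_b$ for all $b$ and $\mu_S\in\mathcal E_S$ for all $S\in\mathcal U$.

For the empirical frequency $\hat p$ of an event of probability $p$ in $n_0$ trials, Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give $\Pr\{|\sqrt{\hat p}-\sqrt p|>a\}\le2e^{-n_0a^2}$. Take $a=\eta/\sqrt{K+1}$. By a union bound, the first condition fails in a given stage with probability at most $\delta/(4H)$.

Condition on the history up to item 3, and assume that the first condition holds. The coefficients are now fixed, the $Y_b(z)$ are independent across $b$, and $\sum_bc_bL_{\mu_{A_b}}(z)=L_{\mu_S}(z)$. Lemma 5 and $\bar v_b\ge1$ give

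$$\mathbb E\Big|\sum_bc_bY_b(z)-L_{\mu_S}(z)\Big|^2\le\frac{8V_S(z)}{n_1}+16^{-n_2}B\sum_bc_b^2\le\frac{9V_S(z)}{n_1}.$$

Each repetition is thus within $6\sqrt{V_S(z)/n_1}$ of $L_{\mu_S}(z)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-n_3/8}$. In that case,

$$|\hat L_S(z)-L_{\mu_S}(z)|\le6\sqrt{2V_S(z)/n_1}\le\tfrac\eta2\sqrt{V_S(z)}.$$

A union bound shows that all stages are good with probability at least $1-\delta/2$. Every estimate assigned in a good stage is $\epsilon$-accurate.

**Step 4: Each stage removes half of the actions in expectation.** For the analysis only, put $\xi_S(z)=\mathbf 1_S/\sqrt{w_{\mu_S}(z)}$ if $z$ is visible for $\mu_S$, and $\xi_S(z)=0$ otherwise. Call $S$ *covered* if for every $z\in Z$ there is $a\in\mathbb R^B$ with

$$\xi_S(z)=\sum_ba_b\,\xi_{A_b}(z),\qquad\|a\|_2\le1.\tag{3}$$

A good stage removes every covered action. Indeed, in a good stage $\bar v_b\le w_{\mu_{A_b}}$, so $b$ is usable whenever $\xi_{A_b}(z)\ne0$. If $z$ is visible for $\mu_S$, the coefficients $c_b=a_b\sqrt{w_{\mu_S}(z)/w_{\mu_{A_b}}(z)}$ on these indices show that $V_S(z)\le w_{\mu_S}(z)$. Every $y\in\mathcal E_S$ then satisfies the hypothesis of Lemma 6 with $x=\mu_S$. Hence $\mathcal E_S$ has diameter at most $\epsilon$.

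To count the covered actions, draw one more uniform action $A_0$ from $\mathcal U$, and fix $z$. Let $\Xi$ be the matrix with columns $\xi_{A_0}(z),\dots,\xi_{A_B}(z)$, and let $\Pi$ be the orthogonal projection onto its row space. Then $\Xi\Pi=\Xi$ and $\sum_{b\ge1}\Pi_{b0}^2=\Pi_{00}(1-\Pi_{00})$. If $\Pi_{00}\le1/2$, the choice $a_b=\Pi_{b0}/(1-\Pi_{00})$ therefore satisfies (3) for $S=A_0$.

The columns are exchangeable and $\operatorname{tr}\Pi\le m$, so $\Pr\{\Pi_{00}>1/2\}\le2m/(B+1)$. Summing over $z$, we find that $A_0$ is covered with probability at least $1/2$.

By induction over the stages, the final set $\mathcal U$ satisfies

$$\mathbb E\big[|\mathcal U|\cdot\mathbb 1\{\text{all stages are good}\}\big]\le2^{-H}|\mathcal A|\le\delta/2.$$

Together with Step 3, this proves the proposition. ∎

**Proof of Theorem 4.** In phase $j=1,2,\dots$, apply Proposition 3 to the surviving actions with $\epsilon_j=2^{-j}$ and $\delta=1/(2T^2)$. Then discard every $S$ for which $r(\hat x_S)$ is more than $2\omega(\epsilon_j)$ below the largest estimate. A completed phase $j$ lasts at least $n_1\ge4^j$ rounds, so at most $1+\log_4T$ phases begin.

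Put $\epsilon_0=2$ and $n=mK^8\ln^4(mT)$. If no phase fails, an optimal action always survives, and every action played in phase $j$ has gap at most $4\omega(\epsilon_{j-1})$. That phase occupies at most $\min\{T,Cn/\epsilon_{j-1}^2\}$ rounds, so by (1) it costs $O(\Phi_r(T,n))$. Failures have total probability at most $1/T$, and contribute at most $\omega(2)\le\Phi_r(T,n)$. ∎

## 6 Relations Between Smoothness Measures

It remains to express $\Phi_r$ through derivatives of the reward. We use two lemmas, both proved in Appendix B. The pair of points in the second is, up to location and scale, that of Diakonikolas et al. (2016).

**Lemma 7.** *If $r$ is index invariant and $0<s\le K$, then $|r(x)-r(y)|\le C_{K,s}\|r\|_s\,h(x,y)^{s/K}$.*

**Lemma 8.** *Let $d,\beta>0$ and $[a-d,a+d]\subseteq[\beta,1-\beta]$. For $j\in[K]$, put*

$$x_j=a+d\cos\frac{2j\pi}K,\qquad y_j=a+d\cos\frac{(2j+1)\pi}K.$$

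*Then $h^2(x,y)\le16\,(d^2/(2\beta))^K$. The sums $\sum_j(x_j-a)^l$ and $\sum_j(y_j-a)^l$ agree for $l<K$, and differ by $4K(d/2)^K$ in absolute value for $l=K$.*

**Theorem 9.** *Let $0<s\le K$ and $T\ge m$.*

*(a) Every index-invariant $r$ satisfies $R^*(T)\le C_{K,s}\|r\|_s\ln^3(mT)\,m^{s/(2K)}T^{1-s/(2K)}$.*

*(b) The monotone reward $r(x)=\sum_i(x_i-\frac12)_+^s$ has $\|r\|_s<\infty$ and $R^*(T)\ge c_{K,s}\,m^{s/(2K)}T^{1-s/(2K)}$. The reward $\max_ix_i$ satisfies the same bound with $s=1$.*

*(c) Let $r(x)=\sum_i\phi(x_i)$ with $\phi$ continuous. If $R^*(T)=O(\sqrt T)$ for some fixed $m$, then $\phi^{(K-1)}$ exists and is locally Lipschitz on $(0,1)$.*

Part (c) shows that the threshold is not due to one unusual example: every additive reward needs $K$ derivatives.

**Proof.** (a) Lemma 7 gives $\Phi_r(T,n)\le C_{K,s}\|r\|_s\,T(n/T)^{s/(2K)}$. Apply Theorem 4.

(b) Use Lemma 8 with $\beta=\frac14$, $d=\frac18(m/T)^{1/(2K)}$ and $a=\frac12-d\cos\frac\pi K$. Then $h^2(x,y)\le m/T$. The largest coordinate of $y$ is $\frac12$, and that of $x$ is $\frac12+d(1-\cos\frac\pi K)$. For both rewards, $r(x)-r(y)\ge d^s(1-\cos\frac\pi K)^s$. Apply Theorem 2.

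(c) Theorem 2 at horizon $\lceil h(x,y)^{-2}\rceil$ shows that $|r(x)-r(y)|=O(h(x,y))$, uniformly in $x,y$. Fix $\beta$. For some finite $L$, all the pairs in Lemma 8 then satisfy

$$\Big|\sum_j\phi(x_j)-\sum_j\phi(y_j)\Big|\le Ld^K.$$

Averaging over translations gives the same bound for a mollification $\phi_\sigma$ of $\phi$, when $a\in[2\beta,1-2\beta]$ and $d,\sigma$ are small. Expand $\phi_\sigma$ at $a$ and let $d\to0$. By Lemma 8, we obtain $|\phi_\sigma^{(K)}(a)|\le2^{K-2}(K-1)!\,L$. This bound does not depend on $\sigma$, so the $K$-th distributional derivative of $\phi$ is bounded on $(2\beta,1-2\beta)$. Since $\beta$ is arbitrary, the claim follows. ∎

Above the threshold, we can identify the coefficient of $\sqrt{mT}$. The next theorem is proved in Appendix C.

**Theorem 10.** *Let $r\in C^K([0,1]^K)$ be index invariant. Then $\gamma_u<\infty$ and $\omega(\epsilon)/\epsilon\to2\gamma_u$ as $\epsilon\to0$. For every $m\ge 2K$ and all sufficiently large $T$,*

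$$c\,\gamma_u\sqrt{mT/K}\ \le\ R^*(T)\ \le\ C\,\gamma_uK^4\ln^3(mT)\sqrt{mT}.$$

Table 2 evaluates the measure on four monotone rewards. Removing the labels leaves it unchanged for the linear and coverage rewards, and multiplies it by an exponential factor for a simple polynomial.

**Table 2:** Labeled and unlabeled smoothness. The calculations are in Appendix C.

| $r(x)$ | $\gamma_g$ | $\gamma_u$ |
|---|---|---|
| $\sum_ix_i$ | $\sqrt K/2$ | $\sqrt K/2$ |
| $1-\prod_i(1-x_i)$ | $1/2$ | $1/2$ |
| $1-\exp(-\sum_ix_i^2)$ | $O(1)$ | $\Theta(\sqrt K)$ |
| $\frac1K\sum_ix_i^K$, $K$ even | $O(1)$ | $\Omega(1.6^K)$ |

## 7 Summary and Future Work

We characterized the regret of index-invariant rewards under unlabeled feedback, up to factors polynomial in $K$ and $\ln(mT)$. For independent arms, the labels can be removed without changing the exponents of $m$ and $T$ when the reward has $K$ derivatives, and in general not with fewer. Several questions remain open.

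**Dependence on the action size:** Our bounds differ by a polynomial in $K$, which we have not optimized. Closing this gap may require lower bounds on overlapping action sets.

**Computation:** Our strategy enumerates the actions and optimizes over nonconvex sets. We do not know whether an oracle-efficient strategy has the same guarantee.

**Problem-dependent bounds:** Overlaps between actions can reveal individual means even without labels. It would be interesting to find the optimal coefficient of $\ln T$ for a given action set.

## Appendix A. Technical Lemmas

We use three facts about points $z=\rho e^{\mathrm i\theta}$ with $|\theta|<\pi$.

**(F1)** The modulus $|G_x(z)|$ is nonincreasing in $|\theta|$. This holds for each factor, since $|a+be^{\mathrm i\theta}|^2=a^2+b^2+2ab\cos\theta$ for $a,b\ge0$.

**(F2)** Between neighboring points of $Z$ on one circle, $|G_x|$ changes by a factor of at most 2. Indeed, $|a+be^{\mathrm i\theta}|\ge(a+b)\cos(\theta/2)$, so $|\partial_\theta L_x|\le K/\cos(\theta/2)$. The grid has $|\theta|\le\pi-\pi/(2K+1)$, where this is at most $K(2K+1)$. One step therefore changes $L_x$ by at most $2\pi/10<\ln2$.

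**(F3)** Factoring $P_x(k)-P_y(k)$ as a difference of squares and applying Cauchy–Schwarz gives

$$|G_x(z)-G_y(z)|\le h(x,y)\Big(\sqrt{G_x(\rho^2)}+\sqrt{G_y(\rho^2)}\Big).$$

**Proof of Lemma 5.** Let $u=G_x/G_y-1$. By (F1), we have $v_x,v_y\le\bar v$ along the arc from $\rho$ to $z$. On this arc, (F3) gives $|G_x-G_y|\le(|G_x|+|G_y|)/10$, and so $|u|\le1/4$. The functions $L_x-L_y$ and $\operatorname{Log}(1+u)$ are continuous logarithms of $1+u$ that agree at $\rho$. Hence they agree at $z$.

The $W_l$ are independent with mean $u=u(z)$. The bias of $Y$ is therefore at most $\sum_{l>n_2}4^{-l}\le4^{-n_2}$.

Their common variance satisfies $\sigma^2\le|1+u|^2v_x(z)/n_1\le2\bar v/n_1$. In particular, $|u|^2+\sigma^2\le1/4$. The variance of $W_1\cdots W_l$ is

$$(|u|^2+\sigma^2)^l-|u|^{2l}\le l\,4^{1-l}\sigma^2.$$

By the triangle inequality in $L^2$, the standard deviation of $Y$ is at most $\sum_{l\ge1}2^{1-l}\sigma=2\sigma$. ∎

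For Lemma 6, we need a circle on which a given probability $P_x(k)$ can be read off, and on which no nearby law has a much larger second moment. Log-concavity provides it.

**Lemma 11.** *Write $P_i=P_x(i)$ and $\bar P_i=\max\{P_i,\tau\}$. For every $k\in\{0,\dots,K\}$, there are $\lambda\in[\tau,1/\tau]$ and an index $j$ with $P_j\ge\tau$ such that $M=P_j\lambda^j$ satisfies:*

*(i) $M\le\bar P_k\lambda^k$;*

*(ii) $P_{x'}(i)\lambda^i\le2M$ for all $i$, whenever $h(x,x')\le2\eta$.*

**Proof.** Let $k_0$ be a mode of $P$, so that $P_{k_0}\ge1/(K+1)\ge\tau$. Replacing $x$ by $\mathbf 1-x$, every index $i$ by $K-i$, and $\lambda$ by $1/\lambda$ preserves the statement. We may therefore assume that $k\ge k_0$.

Let $j$ be the largest index in $[k_0,k]$ with $P_j\ge\tau$. With $P_{-1}=P_{K+1}=0$, set

$$\lambda=\max\{P_j/\bar P_{j+1},\ P_{j-1}/P_j\}\in[1,1/\tau].$$

If $k=j$, then (i) is immediate. If $k>j$, then $\bar P_{j+1}=\tau$, and so $M\le\tau\lambda^{j+1}\le\tau\lambda^k$.

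For (ii), put $\kappa=1/(10K)$, $\alpha=(\frac{1+\kappa}{1-\kappa})^2$ and $q_i=P_{x'}(i)\lambda^i$. Since $2\eta\le\kappa\sqrt\tau$, we have $P_{x'}(i)\le(1+\kappa)^2\bar P_i$ for all $i$, and $P_{x'}(i)\ge(1-\kappa)^2P_i$ whenever $P_i\ge\tau$.

As $\bar P_{j-1}\le\lambda P_j$, it follows that $q_{j-1}\le\alpha q_j$. If $\lambda=P_j/\bar P_{j+1}$, then likewise $q_{j+1}\le\alpha q_j$. Otherwise $P_{j-1}=\lambda P_j\ge\tau$, so $q_j\le\alpha q_{j-1}$, and log-concavity again gives $q_{j+1}\le q_j^2/q_{j-1}\le\alpha q_j$.

Log-concavity extends these two ratio bounds outward from $j$. Hence $q_i\le\alpha^Kq_j\le e^{0.41}(1.05)^2M\le2M$. ∎

**Proof of Lemma 6.** Fix $k$, and take $\lambda,j,M$ from Lemma 11. Choose a grid radius $\rho$ with $|\ln(\rho^2/\lambda)|\le1/(2K)$. Then $\rho^{2i}/\lambda^i\in[\frac12,2]$ for $0\le i\le K$. Put $\Lambda^2=4(K+1)M$. Whenever $h(x,x')\le2\eta$, part (ii) and (F3) give

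$$G_{x'}(\rho^2)\le\Lambda^2,\qquad|G_{x'}(z)-G_x(z)|\le4\eta\Lambda\quad\text{for }|z|=\rho.\tag{4}$$

Call a grid point $z$ on this circle *large* if $|G_x(z)|\ge40\eta\Lambda$. At a large point, (4) gives $\sqrt{w_x(z)}\le2\Lambda/|G_x(z)|\le1/(20\eta)$, so the point is visible. The hypothesis then yields $|L_y(z)-L_x(z)|\le2\eta\Lambda/|G_x(z)|\le1/20$. Using $|e^a-1|\le2|a|$ for $|a|\le1$, we obtain

$$|G_y(z)-G_x(z)|\le4\eta\Lambda\quad\text{at large points.}$$

The point $z=\rho$ is large, because

$$G_x(\rho)\ge P_j\rho^j\ge\sqrt{\tau M/2}=\frac{200K\eta\Lambda}{\sqrt{8(K+1)}}\ge50\eta\Lambda.$$

Now let $z$ be a grid point on the circle that is not large, and let $z'$ be the last large point on the arc from $\rho$ to $z$. By (F2), $|G_x(z')|\le80\eta\Lambda$. By (F1), $|G_y(z)|\le|G_y(z')|\le84\eta\Lambda$. Thus $|G_y-G_x|\le124\eta\Lambda$ at every grid point of the circle.

These points include $\rho$ times each $(2K+1)$-th root of unity, and $G_y-G_x$ has degree at most $K$. Discrete Fourier inversion and part (i) give

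$$|P_y(k)-P_x(k)|\le124\,\eta\Lambda\rho^{-k}\le496\,\eta\sqrt{K\bar P_k}\le3\sqrt{\tau\bar P_k}.$$

If $P_k\ge\tau$, divide by $\sqrt{P_k}$. Otherwise, use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. In both cases, $|\sqrt{P_y(k)}-\sqrt{P_x(k)}|\le3\sqrt\tau$. Summing the squares over $k$ gives $h(x,y)\le3\sqrt{(K+1)\tau}=\epsilon/2$. ∎

## Appendix B. Hölder Smoothness and the Hellinger Modulus

**Proof of Lemma 7.** For $x,y\in[0,1]^k$, let

$$D=D_k(x,y)=\max_{1\le l\le k}\Big|\sum_ix_i^l-\sum_iy_i^l\Big|\le k.$$

For $k=K$, we have $e_j(x)=\mathbb E\binom Nj$, and so $|e_j(x)-e_j(y)|\le2^Kh(x,y)$. The power sums are polynomials in the $e_j$, and hence $D_K\le C_Kh$. It thus suffices to show, for all $k\ge1$, $s>0$ and symmetric $f$ on $[0,1]^k$, that

$$|f(x)-f(y)|\le C_{k,s}\|f\|_s\,D^{\min\{1,s/k\}}.\tag{5}$$

We use induction on $k$, and let implied constants depend on $k$ and $s$. Since $\|f\|_k=O(\|f\|_s)$ for $s>k$, we may assume that $s\le k$ and $\|f\|_s\le1$. The case $k=1$ is then the definition of the norm.

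**Step 1: Polynomials and additive functions.** A symmetric polynomial of degree at most $k$ with bounded coefficients is a polynomial with bounded coefficients in the first $k$ power sums. Its values at $x$ and $y$ therefore differ by $O(D)$. In particular, $\pi_x(t)=\prod_i(t-x_i)$ satisfies $|\pi_x(y_i)|=|\pi_x(y_i)-\pi_y(y_i)|=O(D)$.

Let $\phi$ have bounded $C^k$ norm on $[0,1]$, and let $\chi$ be its Hermite interpolant of degree less than $k$ at $x_1,\dots,x_k$. Newton's formula shows that $\chi$ has bounded coefficients and that $|\phi(t)-\chi(t)|=O(|\pi_x(t)|)$. Consequently,

$$\Big|\sum_i\phi(x_i)-\sum_i\phi(y_i)\Big|=O(D).\tag{6}$$

**Step 2: Coordinates that span the interval.** Suppose that both 0 and 1 occur among the $2k$ coordinates of $x$ and $y$. We may assume that $D$ is below a small constant, as otherwise (5) is trivial. Some interval $(a,b)\subset[0,1]$ of length at least $1/(2k)$ contains none of the coordinates. Choose a smooth $\zeta$ with bounded $C^k$ norm that equals 1 on $[0,a]$ and 0 on $[b,1]$.

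By (6) with $\phi=\zeta$, the vectors $x$ and $y$ have the same number $k'$ of coordinates in $[0,a]$. Since 0 and 1 both occur, $0<k'<k$. After reordering, split $x=(x',x'')$ and $y=(y',y'')$ accordingly.

Applying (6) to $\zeta(t)t^l$ and $(1-\zeta(t))t^l$ shows that $D_{k'}(x',y')$ and $D_{k-k'}(x'',y'')$ are $O(D)$. Now change $x'$ to $y'$ and then $x''$ to $y''$, applying the induction hypothesis each time. Both exponents are at least $s/k$, so (5) holds.

**Step 3: Rescaling.** In general, let $[a,a+d]$ be the smallest interval containing all the coordinates. We may assume that $d>0$. Let $p$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at $a\mathbf 1$. It is symmetric with bounded coefficients, so $|p(x)-p(y)|=O(D)=O(D^{s/k})$.

By Taylor's theorem, the symmetric function $g(u)=d^{-s}(f-p)(a\mathbf 1+du)$ on $[0,1]^k$ has $\|g\|_s=O(1)$. The points $(x-a\mathbf 1)/d$ and $(y-a\mathbf 1)/d$ satisfy the assumption of Step 2, and their $D_k$-distance is at most $2^kD/d^k$. Therefore

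$$|(f-p)(x)-(f-p)(y)|=O\big(d^s(D/d^k)^{s/k}\big)=O(D^{s/k}).\qquad∎$$

**Proof of Lemma 8.** Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Then

$$\prod_j\Big(u-\cos\frac{2j\pi}K\Big)=\frac{\mathsf T_K(u)-1}{2^{K-1}},\qquad\prod_j\Big(u-\cos\frac{(2j+1)\pi}K\Big)=\frac{\mathsf T_K(u)+1}{2^{K-1}}.$$

Thus $\pi_y-\pi_x$ is the constant $4(d/2)^K$, and Newton's identities give the claim about power sums. It also follows that $G_x(z)-G_y(z)=\pm4(d/2)^K(z-1)^K$. Since $P_x(k)\ge\binom Kk\beta^K$,

$$h^2(x,y)\le\sum_k\frac{(P_x(k)-P_y(k))^2}{P_x(k)}\le\frac{16(d/2)^{2K}}{\beta^K}\sum_k\binom Kk=16\Big(\frac{d^2}{2\beta}\Big)^K.\qquad∎$$

## Appendix C. The Unlabeled Gini-Weighted Smoothness

**Proof of Theorem 10.**

**Step 1: The measure is a variance.** For $g:\{0,\dots,K\}\to\mathbb R$, the function $f_g(x)=\mathbb E_{N\sim P_x}g(N)$ is symmetric and multilinear. For every such function $f$, the quantity $\nabla_Jf$ in (2) equals the mixed partial derivative $\partial_Jf$. It suffices to check this for $f(x)=\prod_i(t+x_i)$ with $t>0$, since these functions span the space. For them, it is the partial fraction identity

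$$\sum_{i\in J}\frac1{(t+x_i)\prod_{j\in J\setminus\{i\}}(x_j-x_i)}=\prod_{i\in J}\frac1{t+x_i}.$$

Let $X$ have independent Bernoulli coordinates with means $x$ and sum $N$. Then

$$g(N)=f_g(X)=\sum_J\partial_Jf_g(x)\prod_{i\in J}(X_i-x_i),$$

and the summands are orthogonal. Hence, at a regular $x$,

$$\nabla f_g(x)=\nabla r(x)\quad\Longrightarrow\quad\gamma_u^2(x)=\operatorname{Var}_{P_x}(g).\tag{7}$$

**Step 2: Lower bound on the modulus.** Fix a regular $x$ with $\gamma_u(x)>0$. The Jacobian of $(e_1,\dots,e_K)$ at $x$ is, up to sign, a nonzero Vandermonde determinant. Thus $y\mapsto P_y$ maps a neighborhood of $x$ diffeomorphically onto an open subset of the probability simplex.

Locally we can write $r(y)=F(P_y)$ with $F\in C^1$. Represent the differential of $F$ at $P_x$ by a function $g$ with mean zero under $P_x$. By the chain rule, $g$ satisfies the hypothesis of (7).

For small $t>0$, there is a point $y_t$ near $x$ with $P_{y_t}(k)=P_x(k)(1+tg(k))$. Then

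$$r(y_t)-r(x)=t\gamma_u^2(x)+o(t),\qquad h(x,y_t)=\tfrac t2\gamma_u(x)+o(t).$$

Taking the supremum over $x$ gives $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon\ge2\gamma_u$. With Lemma 7, this also shows that

$$\gamma_u\le C_K\|r\|_K.\tag{8}$$

**Step 3: Upper bound on the modulus.** Suppose first that $r$ is a symmetric polynomial. Then $r(x)=F(P_x)$ for a polynomial $F$. Let $g_x$ be its gradient at $P_x$, shifted to have mean zero under $P_x$. Taylor's theorem and the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ give, uniformly in $x,y$,

$$|r(y)-r(x)|\le2\sqrt{\operatorname{Var}_{P_x}(g_x)}\;h(x,y)+O(h^2(x,y)).$$

The variance is continuous in $x$, and by (7) it equals $\gamma_u^2(x)$ on the dense set of regular points. Hence $\limsup_{\epsilon\to0}\omega(\epsilon)/\epsilon\le2\gamma_u$.

For general $r\in C^K$, the tensor-product Bernstein polynomials of $r$ are symmetric and converge to $r$ in $C^K$. As functions of $r$, both $\gamma_u$ and $\limsup_{\epsilon\to0}\omega(\epsilon)/\epsilon$ are seminorms. By (8) and Lemma 7, both are at most $C_K\|r\|_K$. The inequality therefore passes to the limit.

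**Step 4: The regret.** If $\gamma_u=0$, then $r$ is constant and there is nothing to prove. Otherwise, put $\epsilon_*=\sqrt{n/T}$. The ratio $\omega(\epsilon)/\epsilon$ is bounded and tends to $2\gamma_u$ at zero, so

$$\frac{\Phi_r(T,n)}{\sqrt{nT}}=\sup_{\epsilon>0}\frac{\omega(\epsilon)}\epsilon\min\Big\{\frac\epsilon{\epsilon_*},\frac{\epsilon_*}\epsilon\Big\}\longrightarrow2\gamma_u\qquad\text{as }\epsilon_*\to0.$$

Apply Theorems 2 and 4. ∎

**The entries of Table 2.** For the linear reward, (7) applies with $g(N)=N$ and gives $\gamma_u^2(x)=\sum_ix_i(1-x_i)$. For the coverage reward, it applies with $g(N)=\mathbb 1\{N\ge1\}$ and gives $\gamma_u^2(x)=r(x)(1-r(x))\le1/4$. The point $(\frac12,0,\dots,0)$ shows that $\gamma_u\ge\gamma_g\ge1/2$.

If $\nabla_ir(x)=\psi(x_i)$ for all $i$, then $\nabla_Jr(x)$ is, up to sign, the divided difference of $\psi$ at the nodes $x_i$, $i\in J$. For the third reward, this gives

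$$\gamma_u^2(x)=4e^{-2\|x\|_2^2}\Big(\sum_ix_i^3(1-x_i)+\sum_{i<j}x_i(1-x_i)x_j(1-x_j)\Big).$$

The first sum is at most $\|x\|_2^2$, so $\gamma_g=O(1)$. The second is at most $K\|x\|_2^2/2$, and it is $\Omega(K)$ near $x=\mathbf 1/(2\sqrt K)$. Hence $\gamma_u=\Theta(\sqrt K)$.

For the last reward, $\gamma_g^2=K\max_{t\in[0,1]}t^{2K-1}(1-t)\le1/2$. Let $x\to\frac34\mathbf 1$ through regular points, and keep only the terms with $|J|=K/2$. This gives

$$\gamma_u^2\ge\binom K{K/2}\binom{K-1}{K/2-1}^2\Big(\frac34\Big)^K\Big(\frac3{16}\Big)^{K/2}\ge\frac{(3\sqrt3/2)^K}{4(K+1)^3}.$$

Since $3\sqrt3/2>1.6^2$, we conclude that $\gamma_u=\Omega(1.6^K)$.
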